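# Complexity of Counting Frequent Patterns in Random Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic analyses of frequent pattern mining measure its difficulty by the number of frequent patterns. This measure only binds algorithms that list the patterns. We show that the difficulty remains when the database is random and the algorithm only has to count the frequent patterns exactly, at all thresholds from $\gamma$ upwards. The database has $m$ columns and $n$ independent rows, with $m$ and $n$ polynomially related. The rows are emitted by a computable, rapidly mixing source in which every symbol keeps a probability bounded below in every context. Under the randomized Exponential Time Hypothesis, when $n/\gamma$ exceeds a constant, the complexity of counting is $m^{\Theta(\log(n/\gamma))}$. Under the strong form of this hypothesis, for asymptotically stationary sources and small linear or nearly linear thresholds, listing all the frequent patterns is an optimal way of counting them, up to a factor arbitrarily close to 1 in the exponent. Both lower bounds hold for algorithms that may fail on a small constant fraction of the databases. They apply to computable memoryless sources and Markov chains with positive probabilities, and to computable complete dynamical sources.

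**Keywords:** Data mining, Frequent patterns, Random databases, Dynamical sources, Average-case lower bounds.

## 1 Introduction

A pattern of a tabular database is frequent when enough rows contain it. Frequent patterns have been a basic object of data mining since [Agrawal et al., 1993], and counting them is #P-hard in the worst case [Gunopulos et al., 2003]. Since worst cases say little about ordinary data, [Lhote, 2010] studied databases whose rows are independent words emitted by a source, possibly with correlated columns. Under natural conditions, the average number of frequent patterns is polynomial at linear thresholds and exponential at constant thresholds.

The motivation of that work was the real difficulty of mining. The number of patterns describes the cost of algorithms that list them, but it gives no lower bound for the others. A random database is very regular, and an algorithm could hope to treat whole families of patterns at once. The natural test is a task with a short output. We take the number of frequent patterns as a function of the threshold. This is the curve plotted in the experiments of [Lhote, 2010], and it is known as the pattern frequency spectrum [van Leeuwen and Ukkonen, 2014].

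In this article, we determine the complexity of computing this curve exactly on a random database, assuming standard hypotheses on the worst case of satisfiability. Under one condition on the source [Condition A], we find the exponent up to a constant factor, from constant to small linear thresholds [Theorem 1]. For asymptotically stationary sources and small linear or nearly linear thresholds, we find it up to a factor $1\pm\varepsilon$ [Theorem 2]. We then check Condition A for the main models of databases [Theorem 3]. We know of no earlier lower bound for this problem on random databases that applies to all algorithms.

The closest results concern subgraphs of random graphs. Following [Goldreich and Rothblum, 2018], the paper [Boix-Adserà et al., 2019] reduced worst-case counting of $k$-cliques to counting in Erdős–Rényi graphs. Its algorithm must have error about $(\log n)^{-\binom k2}$ or less, and raising this tolerance was left as an open problem. For counting modulo 2, error $2^{-k^2}$ is enough [Goldreich, 2020]. Tight bounds for bicliques of fixed size, with inverse polylogarithmic error, are due to [Hirahara and Shimizu, 2021]. Larger errors have been handled for triangles [Hirahara and Shimizu, 2023], and when the set of wrong answers is itself random [Nareddy and Mishra, 2024].

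We borrow the algebraic part of these reductions, but three obstacles remain. The number of frequent patterns is not a polynomial of low degree in the entries. The columns are correlated and cannot be permuted or deleted. Finally, the reduction may make a superpolynomial number of calls to an algorithm that is wrong with constant probability. Our main technical result is a reduction whose error tolerance does not depend on the size of the patterns [Proposition 1].

## 2 Model of databases

### 2.1 Counting frequent patterns

A database $\mathcal B$ records the answers of $n$ persons to $m$ questions, in a fixed alphabet $\mathcal E$ of $q\ge2$ symbols. An *item* is a pair (question, answer), and a *pattern* is a set of items on distinct questions. A person *supports* a pattern if she gave all its answers. The *frequency* of a pattern is the number of persons who support it.

We write $F_g(\mathcal B)$ for the number of patterns of frequency at least $g$, the empty pattern included. The *$\gamma$-spectrum* is the list $(F_\gamma,F_{\gamma+1},\dots,F_n)$. It has polynomial size. Levelwise search, which tries every one-item extension of every frequent pattern, lists the $\gamma$-frequent patterns and obtains the spectrum in time $F_\gamma\cdot(mn)^{O(1)}$. The main parameter is
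$$L=\log(n/\gamma).$$

### 2.2 Model of random databases

**Definition 1.** A *random database* has $n$ independent rows, each distributed as the first $m$ symbols $\xi_1\dots\xi_m$ of a fixed source, with $\log n=\Theta(\log m)$.

This is the model of [Lhote, 2010]. We always assume that the integers $n=n(m)$ and $\gamma=\gamma(m)\ge1$ are computable in time $m^{O(1)}$, and that $L(m+1)\sim L(m)$. For instance, $n$ may be a power of $m$, and $\gamma$ may be a constant, a power of $n$, or $\lceil rn\rceil$.

An algorithm computes the spectrum *in time $T$ with error $\delta$* if it stops within $T(m)$ steps and, for all large $m$, its output is wrong with probability at most $\delta$. The probability is over the database and the coins of the algorithm. The algorithm may be designed for the source, and it need not detect its errors.

Let $\ell=\lceil\log^2m\rceil$. A quantity is *negligible* if it is $m^{-\omega(1)}$, uniformly in the other variables.

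**Condition A.** All words have positive probability, and there is $\eta>0$ such that, for all $i\le m$ and $v\in\mathcal E$:

1. The probability that $\xi_i=v$, given the $m-1$ other answers, is at least $\eta$.
2. If $i\le m/2$, this probability changes negligibly when answers at distance more than $\ell$ from $i$ are changed.
3. If $i>\ell$, the probability that $\xi_i=v$ given $\xi_1,\dots,\xi_{i-\ell}$ differs negligibly from $\Pr(\xi_i=v)$.
4. The probability of a word of length at most $m$ is computable with relative error $\varepsilon$ in time polynomial in $m$ and $1/\varepsilon$.

Let $p_X$ be the probability that a person supports $X$. By A.1,
$$p_{X\cup\{x\}}\le(1-\eta)\,p_X\qquad\text{for every item }x\text{ on a new question.}\tag{1}$$

### 2.3 Worst-case hypotheses

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. Its strong form (rSETH) states that, for every $c<1$, this holds for $w$-SAT with some fixed $w$ [Impagliazzo and Paturi, 2001].

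We use them through the following consequence of the sparsification lemma [Impagliazzo et al., 2001]. Let $\mathrm H(c_0)$ be the statement that, for some $C_0$, no bounded-error algorithm decides in time $O(2^{c_0\nu})$ the satisfiability of CNF formulas with $\nu$ variables and at most $C_0\nu$ clauses. Then rETH implies $\mathrm H(c_0)$ for some $c_0\in(0,1)$, and rSETH implies it for every $c_0\in(0,1)$.

## 3 Main results

Constants may depend on the source and on the function $n(m)$, but not on the threshold.

### 3.1 General frequency thresholds

**Theorem 1.** *Let the source satisfy Condition A. There are constants $c,C,\delta,L_0>0$ such that, for every threshold with $L\ge L_0$:*

*(a) The $\gamma$-spectrum can be computed in time $m^{CL}$ with error $o(1)$. If $\gamma\ge\log^3m$, then also $F_\gamma\le m^{CL}$ with probability $1-o(1)$.*

*(b) Under rETH, no algorithm computes it in time $O(m^{cL})$ with error $\delta$.*

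For $\gamma\ge\log^3m$, counting thus costs at least a fixed power of the typical number of frequent patterns. At a threshold $rn$, the degree of the best polynomial running time grows like $\log(1/r)$. At a threshold $n^\alpha$ with $0\le\alpha<1$, the complexity is $m^{\Theta(\log m)}$. This includes constant thresholds, where the number of patterns is exponential and counting is much easier than listing.

### 3.2 Linear and nearly linear frequency thresholds

A source is *asymptotically stationary* if $\Pr(\xi_i=v)$ has a limit $\pi_v$ as $i\to\infty$, for every $v$. We then put
$$p_*=\max_v\pi_v,\qquad j_*=\frac{\log(n/\gamma)}{\log(1/p_*)}.$$

**Theorem 2.** *Let the source be asymptotically stationary and satisfy Condition A. For every $\varepsilon>0$, there are $\delta,\alpha,r_0>0$ such that, for every threshold with $n^{1-\alpha}\le\gamma\le r_0n$:*

*(a) With probability $1-o(1)$, levelwise search lists all the $\gamma$-frequent patterns, with their frequencies, in time $m^{(1+\varepsilon)j_*}$.*

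*(b) Under rSETH, no algorithm computes the $\gamma$-spectrum in time $O(m^{(1-\varepsilon)j_*})$ with error $\delta$.*

For a memoryless source and a linear threshold, $j_*$ is, up to rounding, the exponent in the bound of [Lhote, 2010, Theorem 1] on the number of patterns. Theorem 2 shows that it governs all counting algorithms. It also shows that correlations of the kind allowed by Condition A do not change this exponent to first order.

The lower bounds extend to algorithms that return one number.

**Corollary 1.** *After a change of constants, Theorems 1(b) and 2(b) also hold for algorithms that receive $(\mathcal B,g)$ and return $F_g(\mathcal B)$, in either of two senses:*

- *the error is at most $\delta/n$ for each $g\in[\gamma,n]$;*
- *the algorithm is always correct, and its time is the maximum over $g\in[\gamma,n]$ of its average running time.*

A range of thresholds is needed in such statements. For the uniform binary source and $\gamma=\lceil rn\rceil$, with $r$ not a power of $1/2$, the frequent patterns are with high probability exactly those of size at most $\log_2(1/r)$. The number $F_\gamma$ is then known in advance. Our results say nothing about approximate counting.

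### 3.3 Sketch of proofs

The spectrum gives every sum $\sum_X\varphi(\text{frequency of }X)$ in which $\varphi$ vanishes below $\gamma$. If one entry of the database is switched, the change in this sum depends only on a sub-database, and everything else can be drawn afresh. A majority vote then counts on the sub-database, and we show that it is wrong much less often than the original algorithm. After $t$ such steps, the error is exponentially small in $t$.

A gap between the frequencies of patterns of sizes $k$ and $k+1$ next turns the sum into a count of bicliques. Modulo 2, a worst-case count of bicliques is a sum of random ones. There are too many terms for a union bound. We hide all of them at one random location, and a second moment argument shows that they are all safe together.

Section 5 gives the reduction, and Section 6 deduces the theorems.

## 4 Dynamical and memoryless databases

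A *complete dynamical source* [Vallée, 2001] is given by a partition of $[0,1]$ into intervals indexed by $\mathcal E$, and a shift that maps each interval monotonically onto $[0,1]$. We assume that the inverse branches $h_v$ are $C^2$ on $[0,1]$, with $0<|h_v'|\le\rho<1$. The initial point has a positive Lipschitz density $f_0$, and the source emits the indices of the intervals visited by its orbit.

We call a source *computable* if its defining data (the probabilities, or the functions $f_0,h_v,h_v'$) can be evaluated in polynomial time.

**Theorem 3.** *The following sources, when computable, satisfy Condition A:*

*(i) improved memoryless sources, in which the questions are independent with their own laws, if all their probabilities are at least a positive constant;*

*(ii) Markov chains with positive initial and transition probabilities;*

*(iii) complete dynamical sources.*

*Those of (ii) and (iii), which include the simple memoryless sources with positive probabilities, are asymptotically stationary.*

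*Proof.* Case (i) is immediate. In case (ii), A.1, A.2 and A.4 follow from the product formula for the probability of a word. Geometric convergence to the stationary law gives A.3 and the last assertion.

In case (iii), a word $w$ of length $m$ has probability $p_w=\int_0^1e^{\Phi_w(x)}dx$, where
$$\Phi_w(x)=\log f_0(x_0)+\sum_{j=1}^m\log|h'_{w_j}(x_j)|,\qquad x_m=x,\quad x_{j-1}=h_{w_j}(x_j).$$
The functions $\log f_0$ and $\log|h_v'|$ are Lipschitz, and the branches contract. So $\Phi_w$ is Lipschitz uniformly in $w$, and Riemann sums give A.4.

Let $w'$ differ from $w$ at position $i$ only. In $\Phi_w-\Phi_{w'}$, the terms of index $j>i$ cancel, and the term of index $j\le i$ is $O(\rho^{i-j})$. Thus $p_w/p_{w'}$ is bounded, which gives A.1. For $i\le m/2$, discard the terms with $j\le i-\ell/2$, at a cost $O(\rho^{\ell/2})$. Each remaining term is determined within $O(\rho^\ell)$, uniformly in $x$, by the symbols at distance at most $\ell$ from $i$. This gives A.2.

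Finally, given a prefix $w$, the current point has density $e^{\Phi_w}/p_w$, which is uniformly bounded in Lipschitz norm. The density transformer $\mathbf Gf=\sum_v|h_v'|\,f\circ h_v$ has a spectral gap on Lipschitz functions [Baladi, 2000]. Precisely, there are a density $f_\infty$ and $\rho_1<1$ such that $\|\mathbf G^uf-f_\infty\|_\infty=O(\rho_1^u\|f\|_{\rm Lip})$ for every Lipschitz density $f$. This gives A.3 and asymptotic stationarity. ∎

Markovian sources with forbidden transitions, which [Lhote, 2010] allows, violate A.1 and are not covered.

## 5 From worst-case matrices to random databases

Let $A$ be a 0/1 matrix whose rows form $a$ groups $U_1,\dots,U_a$ and whose columns form $k$ groups $V_1,\dots,V_k$. Its number of *bicliques* is
$$\operatorname{Bic}(A)=\sum_{u\in\prod U_i}\ \sum_{v\in\prod V_j}\ \prod_{i,j}A_{u_i,v_j}.$$
Fix a symbol of $\mathcal E$, written $1$, and a constant $p_0$ with $0<p_0<\liminf_i\Pr(\xi_i=1)$.

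**Proposition 1.** *Assume Condition A, and fix $\varepsilon\in(0,1/2)$ and $\Lambda\ge1$. There are $\delta,\kappa,C>0$ with the following property. Suppose that an algorithm computes the $\gamma$-spectrum in time $T$ with error $\delta$. Let $m$ be large, and let $t\ge2$ and $k,a\ge1$ satisfy*
$$k+a\le\Lambda t,\qquad t\le\kappa\log m,\qquad np_0^{t+k}\ge2\gamma .$$
*Then, for every $A$ with $|U_i|\le\sqrt n$ and $|V_j|\le m^{1-\varepsilon}$, the parity of $\operatorname{Bic}(A)$ can be computed with probability at least $2/3$ in time $C^{t+ka}m^C\,T$.*

This section proves the proposition. Throughout, $\kappa$ is small enough. We disregard the exponentially small errors made when fair coins simulate rational probabilities.

### 5.1 Independent bits inside the database

Estimate $\Pr(\xi_i=1)$ by sampling, for the multiples $i$ of $\ell+1$ in $[m/4,m/2]$. By the pigeonhole principle we find, with probability $1-o(1)$, a set $I$ of at least $m/\log^5m$ such questions and a number $p\ge p_0$ with
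$$|\Pr(\xi_i=1)-p|\le2/\log^2m\qquad(i\in I).$$
Fix them. By A.3, a pattern $X$ made of $O(\log m)$ items $(i,1)$ with $i\in I$ has $p_X=(1+o(1))p^{|X|}$.

Generate the row of each person $\omega$ as follows. Draw a word from the source and keep its answers outside $I$. For each $c\in I$, compute the law of answer $c$ given the other answers of this word, and redraw the answer from this law, independently for different $c$. Implement the new draw with a bit $M_{\omega,c}$ and an independent spare symbol different from $1$. The answer is $1$ if the bit is 1, and is the spare symbol otherwise.

By A.2, the law of answer $c$ given all the others is negligibly close to a law that depends only on the answers outside $I$. By averaging, this remains true when only some of the other answers in $I$ are given. Coupling the answers in $I$ one at a time shows that the new row is negligibly far from a row of the source, in total variation.

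By A.4, the construction takes polynomial time if we allow a total variation error $n^{-2}$ per row. The algorithm therefore errs on our database with probability at most $\delta+1/n$.

The *background* consists of the drawn words, the spare symbols, and one sequence of coins for the algorithm, reused in all calls. Given the background, the bits $M_{\omega,c}$ are independent and have known probabilities. After halving $\eta$, these probabilities lie in $[\eta,1-\eta]$.

Put $N=np^{t+k}$ and $\sigma=\lceil(1-\eta/2)N\rceil$. Then $N\ge n^{0.9}$ and $\sigma\ge\gamma$. The following properties fail with negligible probability.

**(R1)** Every pattern of $t+k$ items $(c,1)$ with $c\in I$ has frequency at least $\sigma+t$. Every strictly larger pattern has frequency less than $\sigma$.

**(R2)** Any $t$ persons all answer $1$ to at least $\eta^t|I|/2$ questions of $I$.

For (R1), it is enough to consider extensions by one item. By (1), the two mean frequencies are $(1+o(1))N$ and at most $(1-\eta+o(1))N$. Hoeffding's inequality bounds each failure probability by $\exp(-\Omega(n^{0.8}))$, and there are $\exp(O(\log^2m))$ patterns. For (R2), condition on the background and apply Chernoff's bound, with a mean at least $\eta^t|I|\ge\sqrt m$, to each of the at most $n^t$ sets of persons.

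### 5.2 Shrinking the database

Write $\Delta\varphi(s)=\varphi(s+1)-\varphi(s)$. Define $\varphi$ on the nonnegative integers by $\varphi(0)=\dots=\varphi(t-1)=0$ and
$$\Delta^t\varphi(s)=\begin{cases}\binom sa&s\ge\sigma,\\0&s<\sigma.\end{cases}\tag{2}$$
This function vanishes below $\sigma$. Hence the spectrum gives, in polynomial time, the sum
$$W(\mathcal B)=\sum_X\varphi(\text{frequency of }X)=\sum_{g=\gamma}^n\bigl(\varphi(g)-\varphi(g-1)\bigr)F_g(\mathcal B).$$

For $2\le i\le t$, we construct a set $R_i$ of persons, a set $K_i\subseteq I$ of questions, and a family $\mathcal Z_i$ of patterns on questions outside $K_2$. The family contains the empty pattern and is used only in the analysis. Whether a person of $R_i$ supports $Z\in\mathcal Z_i$ will be fixed once and for all. For $M\in\{0,1\}^{R_i\times K_i}$, $Y\subseteq K_i$ and $Z\in\mathcal Z_i$, put
$$s_M(Y,Z)=\#\{\omega\in R_i:\ \omega\text{ supports }Z,\ M_{\omega,c}=1\text{ for all }c\in Y\},$$
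$$W_i(M)=\sum_{Y,Z}\Delta^i\varphi\bigl(s_M(Y,Z)\bigr).$$
We denote by $\mu_i$ the product law of the bits in $R_i\times K_i$, given the background.

**The first level.** Fix two persons $\omega_1,\omega_2$ and two questions $c_1,c_2\in I$. Let $R_2$ consist of the other persons who answer $1$ to both questions. Let $K_2$ consist of the other questions of $I$ to which both persons answer $1$. Let $\mathcal Z_2$ consist of the patterns on questions outside $K_2\cup\{c_1,c_2\}$ that both persons support. Freeze the background and all bits outside $R_2\times K_2$.

A matrix $M$ on $R_2\times K_2$ now defines a database. For $z\in\{0,1\}^2$, obtain $\mathcal B^z$ by overwriting four bits: those at $(\omega_1,c_2)$ and $(\omega_2,c_1)$ become 1, and that at $(\omega_i,c_i)$ becomes $z_i$. Then
$$W_2(M)=\sum_z(-1)^{z_1+z_2}\,W(\mathcal B^z).\tag{3}$$
Indeed, the frequency of a pattern $X$ has the form $s+e_1(z_1)+e_2(z_2)$, where $e_i$ indicates that $\omega_i$ supports $X$. Its contribution vanishes unless both $e_1$ and $e_2$ are nonconstant. In that case $X$ uses $c_1$ and $c_2$. It contains $(c_2,1)$ because $\omega_1$ can support it, and $(c_1,1)$ because $\omega_2$ can. The rest of $X$ is supported by both persons, so it corresponds to a pair $(Y,Z)$. Conversely, every such pair gives $e_i(z_i)=z_i$ and contributes $\Delta^2\varphi(s_M(Y,Z))$.

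**The next levels.** Choose $(\omega,c)$ uniformly in $R_i\times K_i$. Reveal and freeze the *cross*, which consists of the bits of $R_i\times K_i$ in row $\omega$ or column $c$, except the bit at $(\omega,c)$. Put
$$R_{i+1}=\{\omega'\in R_i\setminus\{\omega\}:M_{\omega',c}=1\},\qquad K_{i+1}=\{c'\in K_i\setminus\{c\}:M_{\omega,c'}=1\},$$
and let $\mathcal Z_{i+1}$ consist of the members of $\mathcal Z_i$ that $\omega$ supports. The construction fails if $R_i$ or $K_i$ is empty.

Let $M$ be any matrix on $R_i\times K_i$ with this cross, and let $M^z$ be obtained by setting its bit $(\omega,c)$ to $z$. Then
$$W_{i+1}\bigl(M|_{R_{i+1}\times K_{i+1}}\bigr)=W_i(M^1)-W_i(M^0).\tag{4}$$
Indeed, the term $(Y,Z)$ changes only if $c\in Y$, $Y\setminus\{c\}\subseteq K_{i+1}$ and $Z\in\mathcal Z_{i+1}$. Its count then goes from $s$ to $s+1$, where $s$ is the count of $(Y\setminus\{c\},Z)$ in $R_{i+1}$.

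The *history* at level $i$ consists of everything frozen or chosen so far. Given the history, the bits of the original database in $R_i\times K_i$ still have law $\mu_i$.

**The procedures.** We define sets $Q_i\subseteq\{0,1\}^{R_i\times K_i}$ and procedures $P_i$. On every input outside $Q_i$, the procedure $P_i$ returns $W_i$ with probability at least $0.99$.

The procedure $P_2$ evaluates (3) with the given algorithm. The set $Q_2$ consists of the matrices for which one of the four calls is wrong. Prescribing four bits multiplies a probability by at most $\eta^{-4}$, so
$$\mathbb E\,\mu_2(Q_2)\le4\eta^{-4}(\delta+1/n).\tag{5}$$

On input $M'$, the procedure $P_{i+1}$ extends $M'$ to $R_i\times K_i$ with the frozen cross and fresh independent bits from $\mu_i$. It evaluates (4) with two calls to $P_i$, repeats this trial 31 times, and returns the most common value. We put $M'$ in $Q_{i+1}$ if, for $z=0$ or $z=1$, the random extension satisfies $\Pr(M^z\in Q_i)>1/10$.

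Outside $Q_{i+1}$, a trial fails with probability at most $0.22$. The vote then fails with probability at most $\exp(-62\cdot0.28^2)<0.01$. The procedure $P_t$ takes time $62^tm^{O(1)}T$.

### 5.3 Shrinking the error

Each step makes two calls, so it could be expected to double the error. The next lemma shows that it divides a small error by any prescribed constant. Taking a vote over random extensions of an instance is a known method of amplification [Hirahara and Shimizu, 2023]. Here the dimensions shrink by constant factors only, and we use the fact that both of them shrink.

**Lemma 1.** *For every $\lambda>0$, there is $\beta_0>0$ such that the following holds for large $m$. Fix a history at level $i$ with $|R_i|,|K_i|\ge\log^4m$ and $\beta:=\mu_i(Q_i)\le\beta_0$. Then*
$$\mathbb E\,\mu_{i+1}(Q_{i+1})\le\lambda\beta+e^{-\log^2m}.$$

*Proof.* Functions of independent bits have an orthonormal basis $(\chi_H)$, where $\chi_H$ is the product of the centred and normalized bits at the positions of $H$. Conditioning on the bits at a given set of positions keeps exactly the terms whose $H$ lies in this set.

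When all probabilities lie in $[\eta,1-\eta]$, a function $g$ of degree at most $D$ satisfies $\|g\|_4\le(\sqrt3\,\eta^{-1/4})^D\|g\|_2$ [O'Donnell, 2014, Chapter 10]. Apply this to the part $g$ of degree at most $D$ of an indicator $f$. Since $\|g\|_2^2=\mathbb E[fg]\le\|f\|_{4/3}\|g\|_4$, we obtain the standard bound
$$\sum_{|H|\le D}\hat f(H)^2\le(3/\sqrt\eta)^D\,(\mathbb Ef)^{3/2}.\tag{6}$$

Draw $M$ from $\mu_i$. Let $\mathcal G$ be generated by $(\omega,c)$, the cross, and the restriction $M'$ of $M$ to $R_{i+1}\times K_{i+1}$. The bit at $(\omega,c)$ takes each value with probability at least $\eta$, independently of the others. So $M'\in Q_{i+1}$ implies $\Pr(M\in Q_i\mid\mathcal G)>\eta/10$, and
$$\mathbb E\,\mu_{i+1}(Q_{i+1})\le100\,\eta^{-2}\ \mathbb E\bigl[\Pr(M\in Q_i\mid\mathcal G)^2\bigr].\tag{7}$$

Choose $(\omega,c)$ in two stages. First choose $u=\lceil\log^3m\rceil$ candidate rows and $u$ candidate columns uniformly. Then choose $\omega$ and $c$ uniformly among the candidates. The *frame* consists of the candidates and all their bits. The remaining submatrix is the *core*. Adding the frame to $\mathcal G$ can only increase the right side of (7), and we do so.

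Let $b=\Pr(M\in Q_i\mid\text{frame})$. A given nonempty set of positions lies in the frame with probability at most $u/|R_i|+u/|K_i|=o(1)$. Parseval's identity gives $\mathbb Eb^2\le\beta^2+o(1)\beta$. Since $\mathbb Eb=\beta$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,b^{3/2}\le\beta\,(\beta+o(1))^{1/2}.\tag{8}$$

Let $d$ be a constant. Call the frame *balanced* if any $d$ core rows have ones together in at most a fraction $2(1-\eta)^d$ of the candidate columns, and the same holds with rows and columns exchanged. By Hoeffding's inequality and a union bound, the frame is unbalanced with probability $\exp(-\Omega(\log^3m))$.

Fix a balanced frame, and let $f$ be the indicator of $Q_i$ as a function of the core. Its mean is $b$. The conditional value of the expectation in (7) is
$$\sum_H\hat f(H)^2\ \Pr_{\omega,c}\bigl(H\subseteq R_{i+1}\times K_{i+1}\bigr).$$
A set $H$ with more than $d^2$ positions meets more than $d$ rows or more than $d$ columns. For such a set, the last probability is at most $2(1-\eta)^d$. The other sets are controlled by (6). The sum is therefore at most
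$$(3/\sqrt\eta)^{d^2}\,b^{3/2}+2(1-\eta)^d\,b .$$
Average over the frame and use (8). Choose $d$ with $2(1-\eta)^d\le\lambda\eta^2/200$, and then $\beta_0$ with $(3/\sqrt\eta)^{d^2}\sqrt{2\beta_0}\le\lambda\eta^2/200$. The lemma follows from (7). ∎

Call a matrix $M$ on $R_t\times K_t$ *regular* if
$$s_M(Y,\emptyset)\ge\sigma\ \text{ when }|Y|=k,\qquad s_M(Y,Z)<\sigma\ \text{ when }|Y|\ge k\text{ and }|Y|+|Z|>k.$$
Let $Q$ be the union of $Q_t$ and the set of irregular matrices. From now on, $\lambda=10^{-3}4^{-\Lambda}$.

**Lemma 2.** *If $\delta$ is a small enough constant, independent of $t$, then with probability at least $0.95$ the history at level $t$ satisfies*
$$\mu_t(Q)\le2\lambda^t,\qquad|R_t|\ge\sigma,\qquad|K_t|\ge\eta^t|I|/2-t.$$

*Proof.* The construction selects $t$ persons and $t$ questions. The set $R_t$ consists of the unselected persons who answer $1$ to all the selected questions, and $K_t$ has the symmetric description inside $I$. So (R1) and (R2) give both size bounds, and all the sets $R_i,K_i$ then have at least $\log^4m$ elements.

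For the original database, $s_M(Y,Z)$ counts the unselected persons who support $Z$ and answer $1$ on $Y$ and on the selected questions. By (R1), this matrix is regular except with negligible probability. Its law given the history is $\mu_t$, and $\lambda^{-t}=m^{O(1)}$. By Markov's inequality, the irregular matrices have measure at most $\lambda^t$ with probability $1-o(1)$.

Put $\beta_i=\mu_i(Q_i)$. Let $G_i$ be the event that the hypotheses of Lemma 1 hold at all levels before $i$, and put $x_i=\mathbb E[\beta_i\mathbf 1_{G_i}]$. Lemma 1 gives $x_{i+1}\le\lambda x_i+e^{-\log^2m}$, hence $x_i\le\lambda^{i-2}x_2+2e^{-\log^2m}$. Therefore
$$\Pr(\text{not }G_t)\le\sum_{2\le i<t}\frac{x_i}{\beta_0}+o(1)\le\frac{2x_2}{\beta_0}+o(1),$$
$$\Pr(G_t\text{ and }\beta_t>\lambda^t)\le\frac{x_2}{\lambda^2}+o(1).$$
By (5), a small constant $\delta$ makes both bounds less than $0.02$. ∎

### 5.4 Inserting the worst-case matrix

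Fix a history as in Lemma 2, and put
$$n_1=\lceil\sqrt n\rceil,\qquad m_1=\lceil m^{1-\varepsilon}\rceil,\qquad h=\lceil1/\eta\rceil,\qquad\Gamma=2(2h)^k.$$
Choose disjoint sets $C_1,\dots,C_k\subseteq K_t$ of $m_1$ columns each. For each $i\le a$, choose $a\Gamma$ *slots* of $n_1$ rows of $R_t$, all the slots being disjoint. Since $\kappa$ is small, Lemma 2 leaves enough room.

A *location* $\tau$ selects one slot $S_i$ for each $i$. Its *block* is $(\bigcup_iS_i)\times(\bigcup_jC_j)$. Choose one location uniformly. Pad $A$ with zero rows and columns, which does not change $\operatorname{Bic}(A)$, and identify $U_i$ with $S_i\times\{0,1\}$ and $V_j$ with $C_j\times\{0,1\}$. The entry of $A$ at $((\omega,y),(c,z))$ is assigned the probability that $M_{\omega,c}=1$ under $\mu_t$.

**Splitting $A$ into random matrices.** This step adapts the expansions of [Boix-Adserà et al., 2019] and [Goldreich, 2020] to unequal probabilities.

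Consider an entry of value $w$ and assigned probability $p'$. Since $1\le hp'\le h-1$, the number $hp'$ is a convex combination of integers of $[0,h]$ that have the parity of $w$. Draw such an integer with mean $hp'$, and place that many ones uniformly among $h$ bits. Each bit is 1 with probability $p'$, and their sum is $w$ modulo 2.

Doing this independently for all entries gives matrices with $A\equiv A^{(1)}+\dots+A^{(h)}\pmod2$. For $b\in\{1,\dots,h\}^{a\times k}$, let $A^b$ take its part $U_i\times V_j$ from $A^{(b_{ij})}$. Each monomial of $\operatorname{Bic}$ has exactly one entry in each part, so
$$\operatorname{Bic}(A)\equiv\sum_b\operatorname{Bic}(A^b)\pmod2.\tag{9}$$

For $y\in\{0,1\}^a$ and $z\in\{0,1\}^k$, the *filling* $x^{b,y,z}$ of the block has the value $A^b_{(\omega,y_i),(c,z_j)}$ at $(\omega,c)\in S_i\times C_j$. Given $\tau$, each filling taken alone has the law that $\mu_t$ induces on the block.

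**Lemma 3.** *Fix $b$ and the bits outside the block. Let $M^{y,z}$ be the matrix completed by $x^{b,y,z}$. If all these matrices are regular, then*
$$\operatorname{Bic}(A^b)\equiv\sum_{y,z}W_t(M^{y,z})\pmod2 .$$

*Proof.* If $Y$ misses some $C_j$, the term $(Y,Z)$ does not depend on $z_j$, so its total is even. Otherwise $|Y|\ge k$. By (2) and regularity, the term vanishes unless $Z=\emptyset$ and $Y=\{c_1,\dots,c_k\}$ with $c_j\in C_j$. For fixed $z$, it then equals
$$\binom{s_0+u_1(y_1)+\dots+u_a(y_a)}{a},\qquad u_i(e)=\sum_{\omega\in S_i}\prod_jA^b_{(\omega,e),(c_j,z_j)},$$
where $s_0$ comes from the rows outside the selected slots.

The polynomial $\binom sa$ has degree $a$ and leading coefficient $1/a!$. Its alternating sum over $y$ keeps only the monomial that involves all the $u_i$, and equals $\pm\prod_i(u_i(1)-u_i(0))$. Modulo 2, this is $\prod_i(u_i(0)+u_i(1))$, the number of bicliques of $A^b$ with columns $(c_j,z_j)$. Sum over $Y$ and $z$. ∎

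Put $\theta=2^{-a-k}/10$. Call a filling *dangerous* if, when the bits outside the block are drawn from $\mu_t$, the completed matrix lies in $Q$ with probability more than $\theta$. The number of fillings, $h^{ak}2^{a+k}$, may be far larger than $\lambda^{-t}$. The next lemma avoids a union bound, by a computation like the one used to hide a small clique in a random graph [Juels and Peinado, 2000].

**Lemma 4.** *With probability at least $0.95$ over the location and the splitting, no filling is dangerous.*

*Proof.* Let $D$ be the event that some filling is dangerous. Given $\tau$, select on $D$ the first dangerous filling. This defines a measure of mass $\Pr(D\mid\tau)$ on the contents of the block. Let $g_\tau$ be its density with respect to $\mu_t$, viewed as a function of the whole matrix. Let $g$ be the average of the $g_\tau$ over all locations. With expectations taken under $\mu_t$, the definition of danger gives
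$$\theta\Pr(D)\le\mathbb E[g\,\mathbf 1_Q]\le\|g\|_2\,\mu_t(Q)^{1/2}.\tag{10}$$

Let $J\subseteq\{1,\dots,a\}$ be nonempty, and let $M_J$ denote the part of the block in the slots $S_i$, $i\in J$. The restriction of $x^{b,y,z}$ to this part is determined by $z$ and by the $y_i$ and $b_{ij}$ with $i\in J$. These indices have at most $\Gamma^{|J|}$ values, and each value gives a restriction with the law of $M_J$. The selected restriction is one of them. Hence
$$\mathbb E[g_\tau\mid M_J]\le\Gamma^{|J|}.$$
This also holds for $J=\emptyset$, since $\mathbb Eg_\tau\le1$.

Let two locations $\tau,\tau'$ select the same slot exactly for the indices in $J$. Their blocks are independent given $M_J$. So
$$\mathbb E[g_\tau g_{\tau'}]=\mathbb E\bigl[\mathbb E[g_\tau\mid M_J]\ \mathbb E[g_{\tau'}\mid M_J]\bigr]\le\Gamma^{|J|}.$$
For independent uniform locations, each index lies in $J$ independently with probability $1/(a\Gamma)$. Thus $\|g\|_2^2\le(1+1/a)^a\le e$. Since $a+k\le\Lambda t$ and $t\ge2$, inequality (10) gives
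$$\Pr(D)\le10\cdot2^{\Lambda t}\sqrt{2e\lambda^t}=10\sqrt{2e}\cdot10^{-3t/2}<0.05.\qquad∎$$

**End of the proof of Proposition 1.** Suppose that no filling is dangerous, and fix $b$. Draw the bits outside the block. With probability at least $0.9$, none of the $2^{a+k}$ matrices $M^{y,z}$ lies in $Q$. In that case they are all regular, and $O(a+k)$ runs of $P_t$ on each give all the values $W_t(M^{y,z})$ with probability at least $0.9$.

Lemma 3 thus gives the parity of $\operatorname{Bic}(A^b)$ with probability at least $0.8$. A vote over $O(ak)$ independent trials brings the failure probability below $0.05\,h^{-ak}$. We do this for every $b$ and apply (9).

The choice of $I$, Lemma 2, Lemma 4 and these votes fail with total probability at most $0.15+o(1)$. The running time is $h^{ak}2^{a+k}62^tm^{O(1)}T$. ∎

## 6 Proofs of the main results

### 6.1 Lower bounds

**Lemma 5.** *Assume Condition A and $\mathrm H(c_0)$, with $c_0\in(0,1)$, and let $0<\varepsilon<c_0/5$. There are $\delta,\kappa_1,k_0>0$ with the following property. Let the integer $k=k(m)$ be computable in time $m^{O(1)}$ and satisfy, for large $m$,*
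$$k_0\le k\le\kappa_1\log m,\qquad k(m+1)\le(1+\varepsilon/2)\,k(m),\qquad np_0^{(1+2\varepsilon)k}\ge2\gamma.$$
*Then no algorithm computes the $\gamma$-spectrum in time $O(m^{(c_0-5\varepsilon)k})$ with error $\delta$.*

*Proof.* Suppose that such an algorithm exists. We encode formulas by splitting their variables, in the manner of [Williams, 2005]. Let $\nu(m)=k\lfloor(1-\varepsilon)\log_2m\rfloor$, and take a formula with $\nu\le\nu(m)$ variables and at most $C_0\nu$ clauses.

Split the variables into $k$ groups of size at most $(1-\varepsilon)\log_2m$. Split the clauses into $a=Bk$ groups of size at most $\frac12\log_2n$. A constant $B$ suffices, because $\log n=\Theta(\log m)$. Let $V_j$ be the set of assignments of the $j$-th group of variables, and $U_i$ the set of subsets of the $i$-th group of clauses. Put $A_{u,v}=1$ if $v$ makes no literal of a clause of $u$ true.

A full assignment that violates $f$ clauses contributes $2^f$ bicliques. Its contribution is odd exactly when it satisfies the formula. Now keep each column independently with probability $1/2$. The parity of $\operatorname{Bic}$ is a multilinear polynomial of degree at most $k$ over $\mathbb F_2$ in these choices. This polynomial is nonzero exactly when the formula is satisfiable, and it then takes the value 1 with probability at least $2^{-k}$. So $O(k2^k)$ calls to Proposition 1 decide satisfiability with bounded error.

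We use the proposition with $t=\lceil\varepsilon k\rceil$ and $\Lambda=(B+1)/\varepsilon$. For $k_0$ large and $\kappa_1$ small, its hypotheses hold and
$$k2^kC^{t+Bk^2}m^{O(1)}\le m^{\varepsilon k}.$$
Satisfiability is thus decided in time $O(m^{(c_0-4\varepsilon)k})$.

Given a large $\nu$, choose the least $m$ with $\nu(m)\ge\nu$. Then $\nu(m)\le(1+\varepsilon)\nu$, and $k\log_2m\le\nu(m)/(1-2\varepsilon)$. Since $(c_0-4\varepsilon)(1+\varepsilon)\le c_0(1-2\varepsilon)$, the time is $O(2^{c_0\nu})$. This contradicts $\mathrm H(c_0)$. ∎

*Proof of Theorem 1(b).* Take $c_0$ from rETH, $\varepsilon=c_0/10$ and $p_0=\eta/2$. Let $k$ be $\kappa_2L$ rounded down, where $\kappa_2>0$ is so small that $k\le\kappa_1\log m$ and $p_0^{2k}\ge e^{-L/2}$. This is possible since $L\le\log n=O(\log m)$. An additional rounding error of 1 is harmless, so $k$ can be taken computable. For $L_0$ large, all the hypotheses of Lemma 5 hold, and $(c_0-5\varepsilon)k\ge c_0\kappa_2L/4$. ∎

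*Proof of Theorem 2(b).* Let $\varepsilon$ be small, and let the symbol $1$ attain $p_*$. Take $c_0=1-\varepsilon$, $p_0=p_*^{1+\varepsilon}$, and let $k$ be $(1-4\varepsilon)j_*$ rounded down in the same way. Since $(1+\varepsilon)(1+2\varepsilon)(1-4\varepsilon)\le1-\varepsilon$,
$$np_0^{(1+2\varepsilon)k}\ge np_*^{(1-\varepsilon)j_*}=\gamma e^{\varepsilon L}.$$
For $r_0$ small, this is at least $2\gamma$, and $k$ is large enough for the conditions on $k_0$ and $k(m+1)$. For $\alpha$ small, $k\le\kappa_1\log m$. Lemma 5 excludes the exponent $(1-6\varepsilon)k\ge(1-11\varepsilon)j_*$. Replace $\varepsilon$ by $\varepsilon/11$. ∎

*Proof of Corollary 1.* Run the algorithm for every $g\in[\gamma,n]$. In the first case, apply a union bound. In the second, stop after $nT/\delta$ steps in total and apply Markov's inequality. The extra factor is $m^{O(1)}$, which is absorbed by a slight change of the exponent when $L$ is large enough. ∎

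### 6.2 Upper bounds

*Proof of Theorem 1(a).* Suppose first that $\gamma\ge\log^3m$. A pattern with $p_X\le e^{-L-3}$ is $\gamma$-frequent with probability at most $(enp_X/\gamma)^\gamma\le e^{-2\gamma}$. By (1), this applies to every pattern of size $j_1=\lceil(L+3)/\eta\rceil$. There are $\exp(O(\log^2m))$ patterns of size at most $j_1$. Hence, with probability $1-o(1)$,
$$\text{every }\gamma\text{-frequent pattern }X\text{ has }|X|<j_1\text{ and }p_X>e^{-L-3}.\tag{11}$$
Then $F_\gamma\le m^{O(L)}$, and levelwise search takes time $m^{O(L)}$.

Suppose now that $\gamma<\log^3m$, so that $L=\Theta(\log m)$. The probability that some $s$ persons support a common pattern of size $s$ is at most $n^s(qm)^s(1-\eta)^{s^2}$. This is $o(1)$ for some $s=O(\log m)$. Assume that it does not happen.

Enumerate the patterns of size less than $s$ directly. Every other pattern has a frequency $f<s$, and inclusion–exclusion gives
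$$\mathbf 1[f\ge g]=\sum_{u\ge g}(-1)^{u-g}\binom{u-1}{g-1}\binom fu .$$
For a set $U$ of persons, let $d(U)$ be the number of questions on which they all agree. The number of $g$-frequent patterns of size at least $s$ is then
$$\sum_{g\le|U|<s}(-1)^{|U|-g}\binom{|U|-1}{g-1}\sum_{i\ge s}\binom{d(U)}{i}.$$
All these sums are computed in time $m^{O(\log m)}$. ∎

*Proof of Theorem 2(a).* Assume (11). Cut a frequent pattern into clusters, at each gap of more than $\ell$ between consecutive questions. Suppose that there are $u$ clusters. The first items of all clusters but the first lie beyond position $\ell$ and are more than $\ell$ apart. By A.3 and asymptotic stationarity, $p_X\le(p_*+o(1))^{u-1}$. So (11) gives $u\le(1+o(1))j_*+O(1)$.

The pattern is determined by the first positions of its clusters and, for each item, its symbol together with either its distance to the previous item or a mark for a new cluster. Hence
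$$F_\gamma\le m^{(1+o(1))j_*+O(1)}\,\bigl(q(\ell+1)+1\bigr)^{j_1}=m^{(1+o(1))j_*+O(1)}.$$
Levelwise search costs a further factor $m^{O(1)}$. For $r_0$ small, the total is at most $m^{(1+\varepsilon)j_*}$. ∎
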